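# Which Smooth Neurons Admit Efficient Policy Evaluation? Algorithms and Sparse-LPN Lower Bounds for Independent Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for policy evaluation with nonlinear function approximation, such as PILOT, guarantee a stationary point of the projected Bellman error. We ask how much time is needed to obtain the value function itself. We study a very favorable case: the data are independent on-policy transitions, and the value function is exactly one neuron with $d$ features, bounded pre-activations, and an analytic activation $\sigma$ with $\sigma'>0$. For this model, regression takes polynomial time and polynomially many transitions suffice. Writing $H=1/(1-\gamma)$, we show that: i) a single-timescale method, LIFT, reaches value error $\epsilon$ in time $d^{\mathcal O(\log H)}\mathrm{poly}(1/\epsilon)$, and in time $\mathrm{poly}(d,H,1/\epsilon)$ if $\sigma$ is a polynomial or a multiple of the logarithm of one; ii) assuming that sparse learning parity with noise (LPN) is hard, no algorithm runs in time $f(H,\epsilon)\,d^{\mathcal O(1)}$ for *any* such activation whose derivative is not a rational function; iii) under the same assumption, the optimal exponent of $d$ is $\Theta(\log H/\log\log H)$ for softplus, exp and sine, and lies between this order and $\mathcal O(\log H)$ for sigmoid and tanh. For statistical-query algorithms the lower bounds are unconditional. They do not apply to learners that observe long trajectories. The remaining activations with rational derivative, such as arctan, are left open.

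## 1 Introduction

Policy evaluation (PE) is the task of learning the value function of a fixed policy. Temporal difference (TD) methods do so from single transitions, by bootstrapping from their own predictions. With linear function approximation and on-policy data this works well: if the features can represent the value function, TD learning finds it (Tsitsiklis & Van Roy, 1997), at a cost polynomial in the dimension and the horizon.

Much effort has gone into a nonlinear counterpart of this fact. Since nonlinear TD can diverge, Maei et al. (2009) proposed descending the mean-squared projected Bellman error (MSPBE). Later work treated this objective as a minimax problem (Wai et al., 2019; Qiu et al., 2020), and the PILOT method of Liu et al. (2024) reaches a stationary point at rate $\mathcal O(1/K)$ with constant step-sizes. The purpose of these methods is an accurate value function, which stationarity does not guarantee.

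For general neural networks one cannot expect more, because even supervised learning is hard. The meaningful test is a smooth, well-conditioned model for which supervised learning is easy. This leads to the following question:

*For which smooth nonlinearities can a value function be learned from on-policy transitions in polynomial time, as it can in the linear case?*

We study this question for a single neuron, with an analytic increasing activation and bounded pre-activations, that represents the value function exactly. The transitions are independent. Our results are as follows.

- We give a single-timescale, constant-step-size method, LIFT, that learns the true value function on every chain. It takes polynomial time for each fixed discount, with an exponent of $d$ that is $\mathcal O(\log H)$. The exponent is bounded for polynomials and their logarithms.
- Under the sparse LPN assumption, the exponent of *every* algorithm must tend to infinity with $H$ whenever $\sigma'$ is not rational. The learner may output any predictor, including a deep network. Among entire activations, exactly the polynomials are tractable.
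- Under the same assumption, the exponent of LIFT is optimal up to a constant factor for softplus, exp and sine, and up to a factor $\mathcal O(\log\log H)$ for sigmoid and tanh.

The hard instances have no saturation, kinks, misspecification or distribution shift. Their difficulty comes from a weak circulation in the chain, which cancels every low-order correlation between the rewards and the unknown parameter.

Table 1: The optimal exponent $a_\sigma(H)$ of $d$ (Definition 1), under Assumptions 1–2. The lower bounds use Assumption 3.

| Activation | Upper bound | Lower bound |
|---|---|---|
| polynomial, $c\log(\text{polynomial})$ | $\mathcal O(1)$ | – |
| softplus, exp, sine | $\mathcal O(\log H/\log\log H)$ | $\Omega(\log H/\log\log H)$ |
| sigmoid, tanh | $\mathcal O(\log H)$ | $\Omega(\log H/\log\log H)$ |
| any $\sigma$ with $\sigma'$ not rational (erf, SiLU, …) | $\mathcal O(\log H)$ | tends to $\infty$ |
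| other $\sigma$ with $\sigma'$ rational (arctan, …) | $\mathcal O(\log H)$ | open |

## 2 Related work

**1) TD Learning with Nonlinear Function Approximation:** The MSPBE methods cited above guarantee stationarity. Known guarantees on the value error use additional structure. TD is a gradient method on reversible chains (Ollivier, 2018), and it converges for well-conditioned overparameterized models on nearly reversible chains (Brandfonbrener & Bruna, 2020). Cai et al. (2019) treat networks that remain close to their linearization. Settai et al. (2026) treat mean-field networks with sufficiently strong regularization, which introduces a bias. Pan et al. (2025) combine TD with a link function, but they bootstrap the logit and so solve a different Bellman equation. Divergent examples (Tsitsiklis & Van Roy, 1997) rule out particular algorithms, whereas our lower bounds concern all algorithms.

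**2) Learning a Single Neuron:** With unbiased labels, a monotone Lipschitz neuron is learnable in polynomial time by GLM-tron (Kakade et al., 2011). Lifting to polynomial features appears in Shalev-Shwartz et al. (2011), and Goel & Klivans (2019) combine it with a monotone link. LIFT adapts these ideas to bootstrapping. Hardness results for halfspaces rely on corrupted labels (Daniely, 2016; Diakonikolas et al., 2022). Like Daniely, we start from random XOR constraints. Hiding a secret by removing low-order correlations is the principle behind planted constraint satisfaction problems (Feldman et al., 2015). The new difficulty is to do this while a Bellman equation and a stationarity condition both hold exactly.

**3) Lower Bounds in Reinforcement Learning:** Earlier barriers come from exploration and control (Kane et al., 2022; Golowich et al., 2024) or from off-policy data (Foster et al., 2022). Mou et al. (2023) show that the amplification of *approximation error* in linear PE can be statistically unavoidable. Our problem is on-policy, exactly realizable and statistically easy.

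## 3 Preliminaries and problem statement

**1) Policy Evaluation with a Smooth Neuron:** A fixed policy $\pi$ on a finite state space generates, from each state $s$, a reward $r\in[-1,1]$ and a next state $s'$. The two may be dependent. Let $P$ be the transition operator and $D^\pi$ a stationary distribution, with inner product $\langle\cdot,\cdot\rangle_\pi$ and norm $\|\cdot\|_\pi$. The value function solves $V^\pi(s)=\mathbb E[r+\gamma V^\pi(s')\mid s]$. We put $H=1/(1-\gamma)$ and use the model

$$V_{\boldsymbol\theta}(s)=\sigma(\boldsymbol\theta^\top\phi(s)),\qquad \boldsymbol\theta\in[-1,1]^d,\quad \|\phi(s)\|_1\le1,\quad d\ge 2 .$$

**Assumption 1** (Smooth Increasing Activation). The known function $\sigma$ is real-analytic on a neighborhood of $[-1,1]$, and $\sigma_0:=\min_{[-1,1]}\sigma'>0$.

**Assumption 2** (Realizability). $V^\pi=V_{\boldsymbol\theta^*}$ for some $\boldsymbol\theta^*\in[-1,1]^d$.

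Throughout, constants may depend on $\sigma$, and $\|\sigma\|_\infty$ is the maximum of $|\sigma|$ on $[-1,1]$.

**2) Time Complexity:** The learner receives independent triples $(\phi(s),r,\phi(s'))$ with $s\sim D^\pi$.

**Definition 1** (Exponent). An algorithm *solves PE to accuracy $\epsilon$* if, on every instance, it outputs with probability at least $3/4$ a predictor $\widehat V$, a function of the features, with $\|\widehat V-V^\pi\|_\pi^2\le\epsilon$. Its time bound covers sampling, computation, and each evaluation of $\widehat V$. The *exponent* $a_\sigma(H)$ is the infimum of all $a$ such that, for every $\epsilon>0$, some algorithm does this in time $\mathcal O_{H,\epsilon}(d^a)$.

Algorithms are randomized and may be non-uniform, so fixed real constants are available to any required precision.

**3) Two Benchmarks:** First, the problem is easy from long trajectories. Monte Carlo returns provide labels, and GLM-tron then runs in time $\mathrm{poly}(d,H,1/\epsilon)$.

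Second, $M=\widetilde{\mathcal O}(dH^2/\epsilon^2)$ independent transitions suffice if computation is free. To see this, let

$$\mathcal L(\boldsymbol\theta,\boldsymbol\theta')=\mathbb E\big[(V_{\boldsymbol\theta'}(s)-V_{\boldsymbol\theta}(s))(r+\gamma V_{\boldsymbol\theta}(s')-V_{\boldsymbol\theta}(s))\big].$$

We have $\mathcal L(\boldsymbol\theta^*,\cdot)=0$. With $e=V^\pi-V_{\boldsymbol\theta}$, we also have $\mathcal L(\boldsymbol\theta,\boldsymbol\theta^*)=\langle e,e-\gamma Pe\rangle_\pi\ge\|e\|_\pi^2/H$. By Hoeffding's inequality and a net, the sample version $\widehat{\mathcal L}$ is uniformly within $\mathcal O(\sqrt{d\log M/M})$ of $\mathcal L$. A minimizer of $\max_{\boldsymbol\theta'}\widehat{\mathcal L}(\cdot,\boldsymbol\theta')$ therefore has error $\mathcal O(H\sqrt{d\log M/M})$.

## 4 The Lifted TD Method (LIFT)

**1) Algorithm Description:** LIFT writes $\sigma=(\sigma\circ p^{-1})\circ p$ for an increasing polynomial $p(z)=\sum_{j\le m}p_jz^j$, and absorbs $p$ into the features. Let $\Phi(s)=(\phi(s)^{\otimes j})_{j=0}^m$ and $z_{\boldsymbol w}(s)=\boldsymbol w^\top\Phi(s)$. Let $\bar z_{\boldsymbol w}(s)$ be the point of $[p(-1),p(1)]$ nearest to $z_{\boldsymbol w}(s)$. The prediction is $\widehat V_{\boldsymbol w}=\sigma(p^{-1}(\bar z_{\boldsymbol w}))$.

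Given $\lambda\in\mathbb R$, put $\kappa=e^{2|\lambda|\|\sigma\|_\infty}$ and $B=\kappa(1+2\|\sigma\|_\infty)$, and define

$$G_{\boldsymbol w}=e^{-\lambda\widehat V_{\boldsymbol w}(s)}\big(r+\gamma\widehat V_{\boldsymbol w}(s')-\widehat V_{\boldsymbol w}(s)\big)+B\,\mathrm{sign}\big(\bar z_{\boldsymbol w}(s)-z_{\boldsymbol w}(s)\big),\tag{1}$$

where $\mathrm{sign}(0)=0$.

**Algorithm 1** The lifted TD method (LIFT).

**Input:** $\lambda$, $p$, a step-size $\beta$, and $\boldsymbol w^{(0)}=0$.

1. For $k=0,\dots,K-1$, draw a transition and set $\boldsymbol w^{(k+1)}=\boldsymbol w^{(k)}+\beta\,G_{\boldsymbol w^{(k)}}\Phi(s)$.
2. Output $\widehat V_{\boldsymbol w^{(k)}}$ for a uniformly random $k\in\{0,\dots,K-1\}$.

**2) Convergence Performance:** The required accuracy of $p$ depends on the horizon but not on the target error.

**Theorem 1.** Under Assumptions 1–2, let $p$ have degree $m$, with $p(0)=0$ and

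$$\Big|\frac{p'(z)}{\sigma'(z)e^{\lambda\sigma(z)}}-1\Big|\le\frac1{4\kappa^2H}\qquad\text{for all }z\in[-1,1].\tag{2}$$

Put $R=d^{m/2}\sum_j|p_j|$ and $\beta=R/(2B\sqrt{(m+1)K})$. Then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\widehat V_{\boldsymbol w^{(k)}}-V^\pi\|_\pi^2\le4\kappa BRH\sqrt{\frac{m+1}K}.$$

**Corollary 1.** Under Assumptions 1–2, LIFT solves PE in time $d^{\mathcal O(m)}\mathrm{poly}(H,1/\epsilon)$, where one can take:

- (i) $m=\mathcal O(\log H)$ in all cases;
- (ii) $m=\mathcal O(\log H/\log\log H)$ if $\sigma'e^{\lambda\sigma}$ is entire of finite order for some $\lambda$;
- (iii) $m=\mathcal O(1)$ if $\sigma$ is a polynomial or a constant multiple of the logarithm of a polynomial.

Case (ii) includes exp and sine, with $\lambda=0$, and softplus, with $\lambda=1$.

**Remark 1.** Linear TD on polynomial features needs degree $\mathcal O(\log(H/\epsilon))$ by the bound of Tsitsiklis & Van Roy (1997). LIFT keeps the model exact, which removes $\epsilon$ from the exponent. The next section shows that, for most activations, $H$ cannot be removed.

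## 5 Lower Bounds

**1) Assumptions:** Let $v\in\{\pm1\}^n$ be a uniformly random secret. An *$\ell$-XOR sample of bias $\rho$* consists of uniform indices $I\in[n]^\ell$ and a label in $\{\pm1\}$ whose conditional mean is $\rho\prod_av_{I_a}$.

**Assumption 3** (Sparse LPN). There are constants $\rho,c_\star\in(0,1)$ with the following property for every sufficiently large odd $\ell$. No algorithm that draws independent $\ell$-XOR samples of bias $\rho$ and runs in time $\mathcal O(n^{c_\star\ell})$ recovers $v$ with probability at least $1/3$ for all large $n$.

This is a search version of a standard hypothesis (Alekhnovich, 2003; Applebaum et al., 2010; Daniely, 2016). It is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017).

A *statistical query* of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of one transition, with error at most $\tau$ (Kearns, 1998). Such queries can implement the mean updates of TD, fitted value iteration and MSPBE methods.

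We say that $\sigma$ is of *exponential form* if $\sigma'(z)=A_1(e^{\nu z})/A_2(e^{\nu z})$ for some $\nu\in\mathbb C\setminus\{0\}$ and linearly independent polynomials $A_1,A_2$. Such a derivative is periodic and nonconstant, hence not rational. Sigmoid, tanh, softplus, exp and sine are all of this form.

**2) Main Result:**

**Theorem 2.** Let $\sigma$ satisfy Assumption 1, and suppose that $\sigma'$ is not a rational function. There are $a(H)\to\infty$ and $\epsilon(H)>0$ such that, for every sufficiently large $H$, realizable PE from independent transitions cannot be solved to accuracy $\epsilon(H)$ for all large $d$:

- (a) in time $\mathcal O(d^{a(H)})$, under Assumption 3;
- (b) with $d^{a(H)}$ statistical queries of tolerance $d^{-a(H)}$, unconditionally.

If $\sigma$ is of exponential form, one can take $a(H)=\Omega(\log H/\log\log H)$ and $\epsilon(H)=1/\log H$.

An entire function with a rational derivative is a polynomial. Together with Corollary 1, this gives:

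**Corollary 2.** Under Assumptions 1–3:

- (i) if $\sigma$ is entire, then PE is solvable in time $\mathrm{poly}(d,H,1/\epsilon)$ if and only if $\sigma$ is a polynomial;
- (ii) $a_\sigma(H)=\Theta(\log H/\log\log H)$ for softplus, exp, sine, and $z+c\sin z$ with any fixed $0<|c|<1$;
- (iii) $\Omega(\log H/\log\log H)\le a_\sigma(H)\le\mathcal O(\log H)$ for sigmoid and tanh.

The last example in (ii) shows that an arbitrarily small smooth perturbation of the linear model destroys polynomial-time solvability.

**Remark 2. The Hard Instances Are Well Conditioned:** They restart from $D^\pi$ with probability at least $1/H$ per step. Their features are orthogonal, and $\mathbb E[\nabla V_{\boldsymbol\theta}\nabla V_{\boldsymbol\theta}^\top]\succeq\Omega_H(1/d)\,\mathrm{Id}$ on the whole parameter cube. Thus the strong concavity that Liu et al. (2024) assume holds for the population objective. It is enough for stationarity, but it does not make the value function efficiently learnable.

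**3) Proof Sketch:** The mean reward is $V^\pi-\gamma PV^\pi$. We choose $P$ so that neither this reward nor $P$ itself has any low-order correlation with the secret.

The state encodes a point $y$ of a torus. The learner sees $y_0$, but the quadrants of $y_1,\dots,y_N$ depend on secret bits. The value is $\sigma(z)$ with $z=\alpha\sum_j\cos y_j$. To a lazy random walk we add a divergence-free drift $X$, a familiar way to preserve the stationary distribution (Hwang et al., 1993). The drift involves only interactions among more than $t$ hidden coordinates.

The drift contributes about $\sigma'(z)\,X\cdot\nabla z$ to the Bellman equation. If $\sigma'$ is not rational, multiplication by $\sigma'(z)$ can turn high-order functions into any prescribed low-order part (Lemmas 1 and 2). The visible coordinate $y_0$ makes this compatible with zero divergence (Lemma 3). Hence $X$ can cancel the low-order part of the reward exactly (Lemma 4). The law of a transition is then a mixture of high-order XOR samples.

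## 6 Conclusion

For a realizable neuron with an analytic increasing activation and bounded pre-activations, PE from independent on-policy transitions takes at most quasi-polynomial time. Under sparse LPN, polynomial time is impossible whenever $\sigma'$ is not rational, and for several standard activations LIFT has an optimal or nearly optimal exponent. Three questions remain open: the other activations with rational derivative, the $\log\log H$ gap for sigmoid and tanh, and the power of short multi-step fragments.

# Supplementary Material

## A Supporting Lemmas

### A.1 Separating $\sigma'$ from low-order functions

Fix integers $t\ge2$ and $N\ge t+2$. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{N+1}$, with coordinates $y_0,\dots,y_N$, unit vectors $u_j$, and characters $\chi_k(y)=e^{\mathrm ik\cdot y}$. Functions may be complex-valued. The norms

$$\|f\|_{(s)}=\sum_k(1+\|k\|_1)^s|\hat f(k)|,\qquad s\ge0,$$

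are translation-invariant and submultiplicative, and they dominate the supremum norm. For $\alpha>0$, define

$$C(y)=\sum_{j=0}^N\cos y_j,\qquad F=\sigma(\alpha C),\qquad S=\sigma'(\alpha C).$$

Since $\|C\|_{(3)}=8(N+1)$, the Taylor series of $\sigma$ gives constants $a_0\in(0,1]$ and $L\ge1$, depending only on $\sigma$, such that $\|F\|_{(3)}\le L$ whenever $\alpha\le a_0/(N+1)$. We always take $\alpha$ in this range.

**Weights.** Let $\mathcal G$ be the group of $4^N$ translations that fix $y_0$ and shift each other coordinate by a multiple of $\pi/2$. We call its orbits *fibers*. For $j\ge1$, let $E_j$ average over the four shifts of $y_j$.

The *weight* $\mathrm{wt}(k)$ is the number of $j\ge1$ with $4\nmid k_j$. Let $\Pi_m$ keep the characters of weight $m$, and define $\Pi_{\le m}$ and $\Pi_{>m}$ in the same way. These are spectral projections of $\sum_j(\mathrm{Id}-E_j)$, so they act on each fiber separately. A function has weight at most $m$ if $\Pi_{\le m}$ fixes it. It is then a sum of functions, each fixed by all but at most $m$ of the $E_j$. Multiplication by $\cos y_j$ or $\sin y_j$ changes weights by at most one. We write

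$$\Pi=\Pi_1+\dots+\Pi_t .$$

**Separators.** A *fiber operator* has the form $\Lambda f(y)=\sum_{\omega\in\mathcal G}\lambda_\omega(y)f(y+\omega)$ with smooth coefficients. Its norm $\|\Lambda\|=\sum_\omega\|\lambda_\omega\|_{(1)}$ is submultiplicative. We call $\Lambda$ a *separator* if, on every fiber,

$$\Lambda f=0\quad\text{and}\quad\Lambda(Sf)=f\qquad\text{for all }f\text{ of weight at most }t+1.\tag{3}$$

**Lemma 1.** *If $\sigma'$ is not rational, then for every $t$ a separator exists for some $N$ and $\alpha$.*

*Proof.* Put $\bar t=t+1$ and $\sigma'(z)=\sum_mc_mz^m$. The vectors $(c_n,c_{n-1},\dots,c_{n-\bar t})$ with $n>\bar t$ span $\mathbb R^{\bar t+1}$. Otherwise, some nonzero polynomial times $\sigma'$ would be a polynomial (this is Kronecker's criterion). Choose $n_1$ so that the vectors with $n\le n_1$ already span, and let $N=2n_1$.

The part of multiplication by $C$ that raises the weight is $U=\sum_{j\ge1}U_j$, where $U_j=(\cos y_j)E_j$. We use the standard commutator argument for raising operators (Stanley, 2013, Chapter 4). On a fiber, $U_j^*U_j=\frac12E_j$. The range of $U_j$ lies in that of $\mathrm{Id}-E_j$, so $U_jU_j^*\preceq\frac12(\mathrm{Id}-E_j)$. Operators on different coordinates commute. Hence, for $f$ of weight exactly $m$, the Euclidean norm on the fiber satisfies

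$$\|Uf\|^2\ge\langle f,(U^*U-UU^*)f\rangle\ge\tfrac12(N-2m)\|f\|^2 .$$

Thus $U$ is injective on every weight below $n_1$.

For $f_m$ of weight $m$, where $0\le m\le\bar t$, consider the linear map

$$(f_m)_m\longmapsto\Big(\alpha^{-n}\,\Pi_n\Big[S\sum_m\alpha^mf_m\Big]\Big)_{\bar t<n\le n_1}.$$

We have $\Pi_nC^if_m=0$ for $i<n-m$, and $\Pi_nC^{n-m}f_m=U^{n-m}f_m$. So as $\alpha\to0$ the map converges, uniformly over fibers, to the map with components

$$U^{n-\bar t}\sum_mc_{n-m}U^{\bar t-m}f_m .$$

Suppose that all these components vanish. Injectivity of $U$ shows that the inner sums vanish. The spanning property then gives $U^{\bar t-m}f_m=0$, so every $f_m=0$. The limit map is therefore injective.

By compactness of $\mathbb T$, for small $\alpha$ the operator $T=\Pi_{>\bar t}\,S\,\Pi_{\le\bar t}$ is injective on the functions of weight at most $\bar t$, on every fiber. Then $\Lambda=(T^*T+\Pi_{>\bar t})^{-1}T^*$ satisfies (3). Its coefficients are smooth by Cramer's rule. □

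**Lemma 2.** *If $\sigma$ is of exponential form, then a separator exists with $N=\Theta(t)$, $\alpha=\Theta(1/t)$ and $\|\Lambda\|\le t^{\mathcal O(t)}$.*

*Proof.* Let $\mu$ bound the degrees of $A_1$ and $A_2$. Take $N=(\mu+1)(2t+3)$, and let $\alpha$ be a small constant times $1/(N+1)$. Put $g_j=e^{\nu\alpha\cos y_j}$ and $g=\prod_{j=0}^Ng_j$. Then $SA_2(g)=A_1(g)$, and $\|g^m\|_{(1)}=\mathcal O(1)$ for $|m|\le\mu$.

Fix an integer $m$ with $0<|m|\le\mu$. For $j\ge1$, define

$$T_jf=\frac{E_j[e^{-\mathrm iy_j}g_j^{-m}f]}{E_j[e^{-\mathrm iy_j}g_j^{-m}]}.$$

The denominator is $-m\nu\alpha/2+\mathcal O(\alpha^2)$ in $\|\cdot\|_{(1)}$, so a Neumann series gives $\|T_j\|=\mathcal O(1/\alpha)$. If $E_jf=f$, then $T_jf=f$ and $T_j(g^mf)=0$.

For a block $J_0\subseteq\{1,\dots,N\}$ of size $2t+3$, let

$$W^{(m)}_{J_0}=\sum_{J\subseteq J_0,\ |J|\ge t+2}\ \prod_{j\in J}T_j\prod_{j\in J_0\setminus J}(\mathrm{Id}-T_j).$$

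Suppose that $f$ is fixed by all but at most $t+1$ of the $E_j$. Every $J$ in the sum contains an index whose $E_j$ fixes $f$, so $W_{J_0}^{(m)}(g^mf)=0$. The sum over *all* $J\subseteq J_0$ is the identity. Each omitted term kills $f$, because its complement $J_0\setminus J$ contains such an index. So $W^{(m)}_{J_0}f=f$. By linearity, both identities hold for every $f$ of weight at most $t+1$.

Partition $\{1,\dots,N\}$ into blocks $J_0,\dots,J_\mu$ of size $2t+3$. For $0\le m\le\mu$, let

$$K_mf=\Big(\prod_{m'\ne m}W_{J_{m'}}^{(m'-m)}\Big)(g^{-m}f).$$

The factors commute. Hence, for $f$ of weight at most $t+1$ and $0\le m'\le\mu$, $K_m(g^{m'}f)$ equals $f$ if $m'=m$ and $0$ otherwise. Also, $\|K_m\|\le\mathcal O(1/\alpha)^N=t^{\mathcal O(t)}$.

Let $A_{1,m}$ and $A_{2,m}$ be the coefficients of the two polynomials. By linear independence, there are constants $b_m$ with $\sum_mb_mA_{1,m}=1$ and $\sum_mb_mA_{2,m}=0$. Then $\Lambda f=\sum_mb_mK_m(A_2(g)f)$ satisfies (3). □

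### A.2 Constructing the drift

Let $q\ge2t+2$ be a multiple of 4, and put $\delta=2\pi/q$. The grid $\mathbb T_q=(\delta\mathbb Z/2\pi\mathbb Z)^{N+1}$ is a union of fibers. Its frequencies lie in $\mathbb Z_q^{N+1}$, and $|k_j|$ now denotes the distance to $q\mathbb Z$. Weights remain well defined. For functions on the grid, put

$$\|f\|=\sum_k|\hat f(k)|,\qquad\|f\|_{jl}=\sum_k(1+|k_j|+|k_l|)|\hat f(k)|.$$

For the restriction of a smooth function, these are at most $\|f\|_{(0)}$ and $\|f\|_{(1)}$, respectively. Define

$$\nabla_jf=\frac{f(\cdot+\delta u_j)-f}\delta,\qquad\bar\nabla_jf=\frac{f-f(\cdot-\delta u_j)}\delta,\qquad\Delta=\sum_j\bar\nabla_j\nabla_j .$$

We have $\bar\nabla_j\chi_k=s(k_j)\chi_k$, where $s(m)=(1-e^{-\mathrm i\delta m})/\delta$ satisfies $\frac2\pi|m|\le|s(m)|\le|m|$. For $j\ne l$, let

$$\mathcal B_{jl}G=\sin y_l\,\bar\nabla_jG-\sin y_j\,\bar\nabla_lG .$$

**Lemma 3.** *For every $f$ on the grid there are functions $G_{jl}$ with*

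$$\Pi\sum_{j\ne l}\mathcal B_{jl}G_{jl}=\Pi f,\qquad\sum_{j\ne l}\|G_{jl}\|_{jl}\le(192t)^t\|f\| .$$

*Proof.* By linearity it suffices to treat $f=\chi_k$. Let $\mathrm{cost}(k)$ be the least value of $\sum\|G_{jl}\|_{jl}$ over all solutions, or $\infty$ if there are none. It is zero if $\mathrm{wt}(k)=0$ or $\mathrm{wt}(k)>t$.

Suppose that $k_j\ne0$, $l\ne j$ and $\varepsilon=\pm1$, and put $k'=k+\varepsilon u_l$. Expanding the sines gives

$$\chi_k=\chi_{k+2\varepsilon u_l}-\frac{\varepsilon}{s(k_j)}\Big[s(k'_l)\big(\chi_{k'+u_j}-\chi_{k'-u_j}\big)+2\mathrm i\,\mathcal B_{jl}\chi_{k'}\Big].$$

Call $k+2\varepsilon u_l$ and $k'\pm u_j$ the *children* of $k$, and let $c^*$ be the largest of their costs. With $\varrho=(|k_l|+1)/|k_j|$, the identity gives $\mathrm{cost}(k)\le(1+\pi\varrho)c^*+\pi(2+\varrho)$. Therefore

$$1+\mathrm{cost}(k)\le(8+4\varrho)(1+c^*).\tag{4}$$

Now let $1\le\mathrm{wt}(k)\le t$.

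*Case 1: $|k_0|+\mathrm{wt}(k)>t$.* Then $k_0\ne0$. Let $J=\{0\}\cup\{j\ge1:4\mid k_j\}$, and choose $j\in J$ with $|k_j|$ largest. Since $N\ge t+2$, we can also choose $l\in J\setminus\{0,j\}$. Then $\varrho\le2$. Every child has strictly larger weight, and $|k_0|$ drops by at most one. The inequality that defines this case therefore passes to the children. After at most $t$ steps the weight exceeds $t$, so (4) gives $1+\mathrm{cost}(k)\le16^t$.

*Case 2: $|k_0|+\mathrm{wt}(k)\le t$.* Take $l=0$ and any $j\ge1$ with $k_j\ne0$. Choose $\varepsilon$ so that it moves $k_0$ away from zero. Then $\varrho\le t$. Since $|k_0|+2\le q/2$, every child has strictly larger $|k_0|$. After at most $t$ steps, every descendant has cost zero or falls under Case 1. Hence $1+\mathrm{cost}(k)\le(8+4t)^t16^t\le(192t)^t$. □

**Lemma 4.** *Let $\Lambda$ be a separator, put $\Gamma=(192t)^t(1+\|\Lambda\|)/\alpha$, and suppose that $\delta L\Gamma\le1/2$. There are real functions $X_0,\dots,X_N$ on the grid such that*

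$$\Pi_{\le t}X_j=0,\qquad\sum_j\bar\nabla_jX_j=0,\qquad\sum_j\|X_j\|\le2L\Gamma,\tag{5}$$

$$\Pi\Big[F-\Delta F-\sum_jX_j\nabla_jF\Big]=0.\tag{6}$$

*Proof.* We first solve $\Pi\sum_jX_j\nabla_jF=\Pi f$ approximately, for an arbitrary $f$.

Take $G_{jl}$ from Lemma 3 and put $\Theta_{jl}=\alpha^{-1}\Lambda^\top G_{jl}$, where $\Lambda^\top G=\sum_\omega(\lambda_\omega G)(\cdot-\omega)$. Then $\sum\|\Theta_{jl}\|_{jl}\le\Gamma\|f\|$. Transposing (3) gives

$$\Pi_{\le t+1}\Theta_{jl}=0,\qquad\Pi_{\le t+1}(\alpha S\Theta_{jl}-G_{jl})=0 .$$

Since $\mathcal B_{jl}$ changes weights by at most one, it follows that

$$\Pi\sum_{j\ne l}\alpha\,\mathcal B_{jl}(S\Theta_{jl})=\Pi f.\tag{7}$$

For each pair $(j,l)$, add $\bar\nabla_l\Theta_{jl}$ to $X_j$ and $-\bar\nabla_j\Theta_{jl}$ to $X_l$. The resulting $X$ satisfies the first two conditions in (5), and $\sum_j\|X_j\|\le\Gamma\|f\|$.

Fix a pair and write $\Theta=\Theta_{jl}$. Since $\partial_jF=-\alpha S\sin y_j$,

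$$\alpha\,\mathcal B_{jl}(S\Theta)=\bar\nabla_l(\Theta\,\partial_jF)-\bar\nabla_j(\Theta\,\partial_lF).$$

We apply the product rule $\bar\nabla_l(\Theta g)=\bar\nabla_l\Theta\cdot g(\cdot-\delta u_l)+\Theta\,\bar\nabla_lg$. The contribution of this pair to $\sum_jX_j\nabla_jF$, minus $\alpha\mathcal B_{jl}(S\Theta)$, equals

$$\bar\nabla_l\Theta\,\big[\nabla_jF-\partial_jF(\cdot-\delta u_l)\big]-\bar\nabla_j\Theta\,\big[\nabla_lF-\partial_lF(\cdot-\delta u_j)\big]-\Theta\,\big[\bar\nabla_l\partial_jF-\bar\nabla_j\partial_lF\big].$$

On $\mathbb T$, each bracket is obtained from $F$ by a Fourier multiplier of modulus at most $\delta(1+\|k\|_1)^3$. This follows from $|e^{\mathrm ix}-1|\le|x|$ and $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$. The displayed expression thus has norm at most $\delta L\|\Theta\|_{jl}$. Summing over pairs and using (7),

$$\Big\|\Pi f-\Pi\sum_jX_j\nabla_jF\Big\|\le\delta L\Gamma\|f\|\le\tfrac12\|f\|.$$

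Repeat the construction on the residual and sum the geometric series. This gives an exact solution with $\sum_j\|X_j\|\le2\Gamma\|f\|$. Finally, take $f=F-\Delta F$, which is real and has $\|f\|\le L$, and replace $X$ by its real part. □

## B Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\boldsymbol w^*=(p_j\boldsymbol\theta^{*\otimes j})_{j\le m}$. Then $\|\boldsymbol w^*\|_2\le R$, and $z^*:=z_{\boldsymbol w^*}=p(\boldsymbol\theta^{*\top}\phi)$ lies in $[p(-1),p(1)]$. Also, $\|\Phi\|_2^2\le m+1$.

Fix $\boldsymbol w$ and drop it from the subscripts. Let $G_0$ be the first term of (1), so that $|G_0|\le B$. If $z\ne\bar z$, then $z^*-z$ has the sign of $\bar z-z$ and at least its magnitude. In all cases,

$$(z^*-z)\,G\ge(z^*-\bar z)\,G_0 .$$

Put $e=V^\pi-\widehat V$ and $\psi(u)=\int_0^u\exp(\lambda x)\,dx$. Integrating (2) from $p^{-1}(\bar z)$ to $\boldsymbol\theta^{*\top}\phi$ gives

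$$\exp(-\lambda\widehat V)\,(z^*-\bar z)=(1+\eta)\,\psi(e),\qquad|\eta(s)|\le\frac1{4\kappa^2H}.$$

On the range of $e$, the ratio $\psi(u)/u$ lies in $[1/\kappa,\kappa]$.

Let $\Psi$ be an antiderivative of $\psi$. It is convex, so stationarity gives

$$\mathbb E\big[\psi(e(s))(e(s)-e(s'))\big]\ge\mathbb E\big[\Psi(e(s))-\Psi(e(s'))\big]=0 .$$

The TD error has conditional mean $e-\gamma Pe$. Therefore

$$\mathbb E[(z^*-z)G]\ge\langle(1+\eta)\psi(e),\,e-\gamma Pe\rangle_\pi\ge\frac{\|e\|_\pi^2}{\kappa H}-\frac{2\kappa\|e\|_\pi^2}{4\kappa^2H}=\frac{\|e\|_\pi^2}{2\kappa H}.$$

Since $|G|\le2B$, one step of the algorithm satisfies

$$\mathbb E\|\boldsymbol w^{(k+1)}-\boldsymbol w^*\|_2^2\le\mathbb E\|\boldsymbol w^{(k)}-\boldsymbol w^*\|_2^2-\frac\beta{\kappa H}\mathbb E\|e^{(k)}\|_\pi^2+4\beta^2B^2(m+1).$$

Summing over $k$ and substituting $\beta$ proves the theorem. □

*Proof of Corollary 1.* The function $\sigma'e^{\lambda\sigma}$ is positive and analytic on $[-1,1]$. Polynomials of degree $m$ therefore approximate it uniformly with error $e^{-\Omega(m)}$ (Trefethen, 2013, Theorem 8.2). If it is entire of finite order, Cauchy's estimates give error $m^{-\Omega(m)}$ for its Taylor polynomial. In case (iii), it is itself a polynomial for a suitable $\lambda$. Taking $p'$ to be the approximant gives (2) with the stated degrees.

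By (2), $\max_{[-1,1]}|p|=\mathcal O(1)$, so the Chebyshev coefficients of $p$ are $\mathcal O(1)$. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $R=\mathcal O(3^md^{m/2})$. By Markov's inequality, $K=\mathcal O(mR^2H^2/\epsilon^2)$ iterations suffice. Each uses $\mathcal O(d^m)$ arithmetic operations and a few scalar function evaluations. Inverse-polynomial rounding adds only a negligible term to the one-step inequality. □

## C Proof of Theorem 2

Fix $t$, and take $N$, $\alpha$ and $\Lambda$ from Lemma 1, or from Lemma 2 if $\sigma$ is of exponential form. The constants $\rho,c_\star$ are those of Assumption 3. For part (b) alone, they may be any numbers in $(0,1)$.

Put $\zeta=\rho^{2N}2^{-N-2}$. Let $q$ be the least multiple of 4 with $\delta\le\zeta/(2L\Gamma)$; in particular $q\ge2t+2$. Take $X$ from Lemma 4, so that $\delta|X_j|\le\zeta\le1/4$. Define

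$$\beta_0=\frac{\delta^2}{4(N+1)},\qquad\gamma_0=\frac1{1+\beta_0},\qquad H_t=\frac2{1-\gamma_0},\qquad\epsilon_t=\frac{\sigma_0^2\alpha^2N}{32}.$$

None of these depends on the dimension. If $\sigma$ is of exponential form, then

$$H_t\le t^{\mathcal O(t)},\qquad\epsilon_t=\Omega(1/t).\tag{8}$$

Fix $H\ge H_t$, and let $d=n+1$.

**Step 1: States and features.** A state is $s=(x,I,b)\in\mathbb T_q\times[n]^{2N}\times\{\pm1\}^{2N}$. Given the secret $v$, its hidden bits are $\xi_a=b_av_{I_a}$. They determine $\omega\in\mathcal G$ bijectively through

$$\cos\omega_j=\tfrac12(\xi_{2j-1}+\xi_{2j}),\qquad\sin\omega_j=\tfrac12(\xi_{2j-1}-\xi_{2j}).$$

Let $y=x+\omega$. For $j\ge1$, put $\eta_{2j-1}=\frac12(\cos x_j-\sin x_j)$ and $\eta_{2j}=\frac12(\cos x_j+\sin x_j)$. Then $\cos y_j=\eta_{2j-1}\xi_{2j-1}+\eta_{2j}\xi_{2j}$. The features are

$$\phi_0(s)=\alpha\cos x_0,\qquad\phi_i(s)=\alpha\sum_{a:I_a=i}\eta_ab_a\quad(1\le i\le n).$$

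They do not depend on $v$. Since $|\eta_{2j-1}|+|\eta_{2j}|\le1$, we have $\|\phi\|_1\le\alpha(N+1)\le1$. With $\boldsymbol\theta^*=(1,v)$, we get $\boldsymbol\theta^{*\top}\phi(s)=\alpha C(y)$, and so $V_{\boldsymbol\theta^*}(s)=F(y)$.

**Step 2: Transitions and rewards.** With probability $1-\gamma_0/\gamma\ge1/H$, the chain restarts at a uniformly random state. Otherwise it keeps $(I,b)$, picks $j\in\{0,\dots,N\}$ uniformly, and changes $x_j$ by $+\delta$, $-\delta$ or $0$ with respective probabilities

$$\tfrac14\big(1+\delta X_j(y)\big),\qquad\tfrac14,\qquad\tfrac12\big(1-\tfrac12\delta X_j(y)\big).$$

Let $Q$ be the kernel of this walk on $y$. Its column sums are $1-\beta_0\sum_j\bar\nabla_jX_j=1$, by (5). Hence $D^\pi$ is uniform. Moreover,

$$QF=F+\beta_0\Big(\Delta F+\sum_jX_j\nabla_jF\Big).$$

Let $\mathbb EF$ denote the grid average, and define the mean reward

$$\bar r=F-\gamma_0QF-(\gamma-\gamma_0)\mathbb EF=(1-\gamma_0)\Big(F-\Delta F-\sum_jX_j\nabla_jF\Big)-(\gamma-\gamma_0)\mathbb EF .$$

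By (6), $\Pi\bar r=0$. By (5), $\|\bar r\|\le\beta_0(2L+2L^2\Gamma)\le\zeta$.

Let $o$ denote the move, which is either a restart or a coordinate together with an increment. Its probability has the form $P_0(o)(1+Y_o(y))$, where $P_0$ is the law for $X=0$ and $Y_o$ is $\delta X_j$, $-\delta X_j/2$ or $0$. We draw the move and a reward $r\in\{\pm1\}$ jointly, with

$$\Pr(o,r\mid s)=\tfrac12P_0(o)\big(1+Y_o(y)+r\,\bar r(y)\big).\tag{9}$$

This is a probability distribution with the required law of $o$, and $\mathbb E[r\mid s]=\bar r(y)$. By the definition of $\bar r$, the function $F(y)$ solves the Bellman equation. Thus $V^\pi=V_{\boldsymbol\theta^*}$, and Assumption 2 holds exactly.

**Step 3: Only high-order parities appear.** Put $h_r(x)=1+r\,\Pi_0\bar r(x)\ge1/2$. The function $\Pi_0\bar r$ is constant on fibers, so the last factor in (9) equals $h_r(x)+Y_o(y)+r\,\Pi_{>t}\bar r(y)$.

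The last two terms have weight greater than $t$, and their sum has modulus at most $2\zeta$. For fixed $x$, their expansion in the parities $\xi_J=\prod_{a\in J}\xi_a$ therefore contains only sets with $|J|>t$. We can write

$$\Pr(o,r\mid s)=\tfrac12P_0(o)\,h_r(x)\Big(1+\sum_{|J|>t}c_J(x,o,r)\,\xi_J\Big),\qquad\sum_J|c_J|\le2^N\cdot4\zeta=\rho^{2N}.\tag{10}$$

The inequality follows from Parseval's identity and the Cauchy–Schwarz inequality.

Consequently, the law of $(x,o,r)$ does not depend on $v$. Given this triple, $(I,b)$ has density $1+\sum_Jc_J\xi_J$ with respect to the uniform distribution. The next state can be generated from $(s,o)$ without knowing $v$.

**Step 4: An accurate predictor reveals most of the secret.** The independent signs $b_a$ make the features orthogonal. For $i\ge1$ we have $\|\phi_i\|_\pi^2=\alpha^2N/(2n)=:\varsigma^2$, and $\|\phi_0\|_\pi^2=\alpha^2/2$. Together with $\sigma'\ge\sigma_0$, this also proves the Gram bound in Remark 2.

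Under $D^\pi$, the pair $(x,\xi)$ is independent of $I$. With $C'=\sum_{j\ge1}\cos y_j$, it follows that

$$v_i\langle V^\pi,\phi_i\rangle_\pi=\frac\alpha n\,\mathbb E[FC']\ge\frac{\alpha^2\sigma_0}n\,\mathbb E[C'^2]=\sigma_0\varsigma^2 .$$

For the inequality, condition on $y_0$. Then $C'$ has mean zero, and $F$ is a function of $C'$ with slope at least $\alpha\sigma_0$.

Suppose that $\|\widehat V-V^\pi\|_\pi^2\le\epsilon_t$. By Bessel's inequality, at most $4\epsilon_t/(\sigma_0\varsigma)^2=n/4$ indices have $|\langle\widehat V-V^\pi,\phi_i\rangle_\pi|>\sigma_0\varsigma^2/2$. Hence

$$v_i\langle\widehat V,\phi_i\rangle_\pi\ge\sigma_0\varsigma^2/2\qquad\text{for at least }3n/4\text{ indices }i.\tag{11}$$

**Step 5: Reduction from sparse LPN.** Let $\ell$ be large and odd. Put

$$j_0=\lfloor c_\star\ell/4\rfloor,\qquad t=\ell\lceil\ell/j_0\rceil=\Theta(\ell),\qquad a=c_\star\ell/8 .$$

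Suppose that an algorithm solves PE to accuracy $\epsilon_t$ in time $T=\mathcal O(d^a)$. We use it to recover $v$ from $\ell$-XOR samples.

*Changing the arity.* Guess $v_1$, which is correct with probability $1/2$. For $j\le j_0$, wait for a sample whose last $j$ indices equal 1, and multiply its label by $v_1^j$. This gives an $(\ell-j)$-XOR sample after $\widetilde{\mathcal O}(n^{j_0})$ draws, except with negligible probability.

Every integer $m>t$ is a sum of $\lceil m/\ell\rceil$ integers in $[\ell-j_0,\ell]$, because $\ell\lceil m/\ell\rceil-m<\ell\le j_0\lceil m/\ell\rceil$. Concatenate independent samples of these arities, multiply their labels, and add independent noise. This produces $m$-XOR samples of bias exactly $\rho^{2N}$ for every $t<m\le2N$.

*Simulating a transition.* Draw $(x,o,r)$ from its known law. Then select a set $J$ with probability $|c_J|/\rho^{2N}$, which is possible by (10).

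If $J$ is selected, take $(I_a)_{a\in J}$ from a $|J|$-XOR sample. Choose $(b_a)_{a\in J}$ uniformly, subject to their product being $\mathrm{sign}(c_J)$ times the label. Choose all other entries uniformly. This gives $(I,b)$ the density $1+\mathrm{sign}(c_J)\rho^{2N}\xi_J$. If no set is selected, choose $(I,b)$ uniformly. The mixture has exactly the density required by (10).

*Recovering the secret.* Run the learner on these transitions. Clip its output to the range of $\sigma$, which cannot increase the error. Uniform states can be sampled without $v$, so $\mathcal O(n^2\log n)$ evaluations estimate every $\langle\widehat V,\phi_i\rangle_\pi$ to within $\sigma_0\varsigma^2/4$, with probability $1-o(1)$. By (11), the signs $\hat v_i$ of these estimates agree with $v$ in at least $3n/4$ places.

Now take a fresh $\ell$-XOR sample with $I_1=i$. Its label times $\prod_{a\ge2}\hat v_{I_a}$ has mean $\rho v_i(\hat v^\top v/n)^{\ell-1}$. This mean has the sign of $v_i$ and modulus at least $\rho2^{1-\ell}$. Majority votes over $\mathcal O(n\log n)$ samples therefore recover all of $v$, with probability $1-o(1)$.

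*Cost.* The reduction uses a finite table of real numbers that does not depend on $n$. We hard-wire it to the precision that the learner reads, and round the sampling probabilities to $\mathcal O(\log n)$ bits. This changes the law of the experiment by $o(1)$. The total time is $\widetilde{\mathcal O}(T^2n^{j_0+3})=\mathcal O(n^{c_\star\ell})$ for large $\ell$. The success probability is at least $3/8-o(1)>1/3$, which contradicts Assumption 3.

**Step 6: Statistical queries.** Let $\mathbb E_v$ denote expectation over one transition. Let $\mathbb E_0$ denote the expectation obtained by setting every $c_J$ in (10) to zero; it does not depend on $v$. For any query $g$ with $|g|\le1$,

$$\mathbb E_vg-\mathbb E_0g=\sum_{|J|>t}\mathbb E_{I_J}\Big[g_J(I_J)\prod_{a\in J}v_{I_a}\Big],$$

where $I_J$ is uniform and the functions $g_J$ satisfy $|g_J|\le1$ and do not depend on $v$.

Over a uniform $v$, the second moment of the term for $J$ is at most the probability that every value occurs an even number of times among $2|J|$ uniform indices. A union bound over pairings shows that this is $\mathcal O_t(n^{-|J|})$. Hence

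$$\Pr_v\big(|\mathbb E_vg-\mathbb E_0g|>\tau\big)=\mathcal O_t(\tau^{-2}n^{-t}).$$

Fix the learner's random seed, and run it with the answers $\mathbb E_0g$. Its queries and its output are then independent of $v$. Since $a\le t/4$, all $d^a$ answers are valid at tolerance $d^{-a}$ for all but an $o(1)$ fraction of secrets. By (11), a fixed output can be accurate only if a fixed sign vector agrees with $v$ in at least $3n/4$ places. This has probability $e^{-\Omega(n)}$. So the learner succeeds with probability $o(1)$ for a random secret.

**Step 7: Choice of $\ell$.** Given a large $H$, let $\ell$ be the largest odd integer at most $H$ for which $H_t\le H$. Then $\ell\to\infty$ as $H\to\infty$. Steps 5 and 6 prove (a) and (b) with $a(H)=c_\star\ell/8$ and $\epsilon(H)=\epsilon_t$.

If $\sigma$ is of exponential form, (8) lets us instead take an odd $\ell$ of order $\log H/\log\log H$, with a sufficiently small constant. Then $H_t\le H$ and $\epsilon_t\ge1/\log H$ for all large $H$. This proves the last claim of the theorem. □
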